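# On the Limits of Recomputation with Stale Parameters: Non-Critical Traps and a Noise Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelined training with Diversely Stale Parameters (DSP) saves memory by recomputing each block with weights that have changed since the forward pass. Its convergence guarantee needs smooth blocks, but its applications use ReLU and max pooling. We show that the guarantee cannot be extended to these networks. We construct a CNN with seven trainable weights, biases included, on which DSP converges with probability at least 0.99 to a point that is **not Clarke critical**. This happens for an open set of training images, almost every initialization in an open set, and every positive staleness, with or without momentum. The learning rate can be any sufficiently small non-increasing Robbins–Monro schedule that does not drop too abruptly.

We then determine which added gradient noise repairs the method. Consider i.i.d. symmetric noise with bounded density and finite variance, and non-increasing, slowly varying Robbins–Monro schedules. Bounded runs of DSP without momentum almost surely accumulate only at Clarke critical points, on all ReLU networks with semialgebraic layers, **if and only if the noise has unbounded support**.

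## 1. Introduction

Model parallelism places consecutive blocks of a network on different devices. To keep the devices busy, an asynchronous pipeline updates a block while earlier batches are still in flight. When the error gradient of such a batch returns, the block can use a stored copy of its old weights, as PipeDream [13] does. It can also recompute its activations with the current weights, as Features Replay [6] and DSP [15] do. Xu, Huo and Huang [15] justify the second choice by observing that the two weight versions merge as training converges. For blocks with Lipschitz Jacobians, they prove convergence to critical points with SGD and momentum SGD.

Later analyses support the view that a small learning rate makes the mismatch harmless. PipeMare [16] shows on a quadratic model that the mismatch lowers the largest stable learning rate. Kong et al. [8] analyze SGD with perturbed forward and backward passes, and FRESCO [10] uses their framework to obtain an $O(N^{-1/2})$ rate for a simplified pipeline of linear stages. Ilin and Richtárik [7] treat PipeDream, whose two passes agree. These results do not cover a ReLU or pooling decision that flips between the passes. Such a flip changes the gradient by a constant, however small the step.

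The nonsmooth theory is also reassuring. The stochastic subgradient method finds Clarke critical points of deep networks [4]. Automatic differentiation creates additional *artificial critical points*, but Bolte and Pauwels [3] prove that bounded SGD runs avoid them for almost every initialization and scaling of the learning rate; see also [1, 2]. Kungurtsev et al. [9] allow delayed subgradients. In these works each gradient is evaluated at one parameter vector. Recent examples show that the subgradient method with bounded noise can converge to non-minimizers [11, 12], and [12] contrasts this with Gaussian noise. The limits in those examples are still Clarke critical.

We show that recomputation behaves differently. It multiplies Jacobians taken from opposite sides of a kink, and the product can hold the iterates on a slope. Our contributions are as follows.

- We construct a two-block CNN (§3) on which DSP, with small learning rates and from an open set of initializations, converges to a non-critical point (Theorem 1). One network works for every positive staleness. Thus the smoothness assumption of [15] cannot be relaxed to cover CNNs, and the avoidance theorem of [3] fails under recomputation.
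- We prove that noise with unbounded support restores Clarke criticality for bounded runs without momentum, for any number of blocks and any fixed staleness profile (Theorem 2). This holds under Assumptions 1–3 below and needs no transversality of the kinks.
- Within the same class of noise laws, unbounded support is also necessary (Corollary 2). With small learning rates, Gaussian noise of variance $\sigma^2$ can need $\exp(\Omega(1/\sigma^2))$ steps to help (Corollary 1).

## 2. Background

The parameters $x=(x_0,\dots,x_{K-1})\in\mathbb R^d$ are split into $K$ blocks, and block $k$ computes $h_{k+1}=f_k(h_k;x_k)$. Batches $\xi_n$ are drawn i.i.d. from a finite set. We write $H_k(x;\xi)$ for the value of $h_k$ in an ordinary forward pass. The objective is $f(x)=\mathbb E\,\mathcal L(H_K(x;\xi);\xi)$.

Block $k$ has a fixed Layer-wise Staleness $\Delta t_k\ge0$, and $\tau=\max_k\Delta t_k$. Batch $n$ has Backward Parameters $x^n$ and Forward Parameters $y^n$, where $y^n_k=x_k^{n-\Delta t_k}$ and $x^n=x^0$ for $n<0$. With $h_k=H_k(y^n;\xi_n)$, the DSP gradient $\mathcal G_n=(\mathcal G_{x_k})_k$ of [15, Eq. (5)] is given by

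$$
\mathcal G_{h_K}=\nabla\mathcal L(h_K;\xi_n),\qquad
(\mathcal G_{h_k},\mathcal G_{x_k})=Df_k(h_k;x^n_k)^{\top}\mathcal G_{h_{k+1}}. \tag{1}
$$

We allow added noise $\zeta_n$ and momentum. For $\beta\in[0,1)$, $\nu\in[0,1]$ and $m_{-1}=0$, the update with $g_n=\mathcal G_n+\zeta_n$ is

$$
m_n=\beta m_{n-1}+(1-\beta)g_n,\qquad
x^{n+1}=x^n-\alpha_n\big((1-\nu)g_n+\nu m_n\big). \tag{2}
$$

The original DSP has $\zeta_n=0$, and SGD is the case $\beta=0$. The unified momentum method [17] used in [15], with rate $\alpha$ and parameter $s\in[0,1/(1-\beta)]$, is the case $\nu=1-(1-\beta)s$ and $\alpha_n=\alpha/(1-\beta)$. It includes heavy-ball and Nesterov momentum.

The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_i)$ as $x_i\to x$, where any null set of points $x_i$ may be ignored. A point is *critical* if $0\in\partial f(x)$.

## 3. Mixed Activation Patterns

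We first define the network, then compute its DSP gradient, and finally work through a case that can be checked by hand.

### 3.1 A CNN with Seven Weights

The input is an image $I\in\mathbb R^8$. Let $\operatorname{pool}(z)_j=\max(z_{2j-1},z_{2j})$. The network has two $1\times1$ convolutions, each followed by ReLU and pooling, and a linear output layer:

$$
\begin{aligned}
\text{block 0:}\quad& h=\operatorname{pool}(\operatorname{relu}(\theta I+b_1)),\\
\text{block 1:}\quad& \text{out}=\big\langle (v_1,v_2),\operatorname{pool}(\operatorname{relu}(wh+b_2))\big\rangle+b_3 .
\end{aligned}\tag{3}
$$

The loss for label $l$ is $\frac12(\text{out}-l)^2$, and the staleness is $(\Delta t_0,\Delta t_1)=(\tau,0)$. We write $x=(\theta,\omega)$ with $\omega=(b_1,w,b_2,v_1,v_2,b_3)$.

Given $a,A,B\ge1$, put $R=3\max(a,A,B)$ and

$$
Y=(3R,2R,R,0),\qquad X=Y+(a,-A,-B,1).
$$

Both vectors are strictly decreasing. The two *prototypes* are the image $(X,Y)$ with label $-1$ and the image $(Y,X)$ with label $+1$.

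Let $\omega^*=(4R,1,0,1,-1,0)$. On the prototypes, every ReLU is active at $(\theta,\omega^*)$ for $|\theta|\le1$, and

$$
f(\theta,\omega^*)=\begin{cases}\frac12(1+a\theta)^2,&0\le\theta\le1,\\[2pt] \frac12(1+\theta)^2,&-1\le\theta\le0.\end{cases}
$$

So $x^*=(0,\omega^*)$ is not critical. Decreasing $\theta$ lowers the loss monotonically from $1/2$ to $0$.

### 3.2 DSP Gradient

Each pooling layer compares entries that share a bias. Near $x^*$, both layers therefore switch exactly at $\theta=0$, whatever the other weights are.

In DSP they do not switch at the same time. The second pooling layer selects a pair of pixels in each half of the image according to the sign of the forward weight $\theta_{n-\tau}$. The recomputed first layer selects a pixel within that pair according to the sign of $\theta_n$. For one example, Eq. (1) gives

$$
\mathcal G_\theta=(\text{out}-l)\,w\,(v_1I_j+v_2I_{4+j}), \tag{4}
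$$

with $j$ as in Table 1. On either prototype this tends to $\chi=X_j-Y_j$ as the weights tend to $x^*$.

| $\theta_n$ | $\theta_{n-\tau}$ | pixel $j$ | $\chi_n$ | name of step $n$ |
|:-:|:-:|:-:|:-:|:-:|
| $+$ | $+$ | 1 | $a$ | consistent |
| $-$ | $+$ | 2 | $-A$ | *bounce* |
| $+$ | $-$ | 3 | $-B$ | *launch* |
| $-$ | $-$ | 4 | $1$ | consistent |

*Table 1. The $\theta$-component of the DSP gradient near $x^*$.*

Pixels 2 and 3 have no effect on the loss near $x^*$, and backpropagation never selects them. DSP selects them whenever the two signs differ, and they push $\theta$ uphill.

### 3.3 A First Example

Take $a=1$ and $A=B=\tau+1$, and freeze $\omega=\omega^*$. On $[-1,1]$ the objective is the quadratic $\frac12(1+\theta)^2$, and DSP with SGD reads

$$
\theta_{n+1}=\theta_n-\alpha(1+\theta_{n-\tau})\chi_n .
$$

Let $0<\theta_0\le1/\tau$ and $\alpha\le1/(3\tau(\tau+1))$, and suppose no iterate is exactly zero.

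While the iterates are at most $1/\tau$, a step lowers $\theta$ by at most $\alpha(1+1/\tau)$. The first negative time $t$ is a bounce, which raises $\theta$ by at least $\alpha(\tau+1)$. Hence

$$
\theta_{t+i}>\alpha\big(\tau+1-i(1+1/\tau)\big)\ge0\qquad(1\le i\le\tau).
$$

The next negative time is therefore a bounce again. The only upward steps before it occur at $t$ and $t+\tau$, and they leave $\theta\le3(\tau+1)\alpha\le1/\tau$. By induction $|\theta_n|\le3(\tau+1)\alpha$ for all $n\ge t$, although the minimizer is $-1$.

This example depends on $\tau$ and freezes six weights. Theorem 1 removes both restrictions.

## 4. Convergence Analysis

We first show that DSP fails on network (3), and then that unbounded noise repairs it in general. The proofs are in the appendices.

**Assumption 1 (ReLU network).** Each block is a finite composition of ReLUs, applied to some coordinates, and $C^1$ semialgebraic maps of the activations and the block's weights. Eq. (1) uses $\operatorname{relu}'(0)=0$. The loss $\mathcal L$ is $C^1$, bounded below, and definable in the real exponential field.

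This covers dense and convolutional layers, skip connections, and batch normalization with a positive stabilizing constant. It covers max pooling through $\max(s,t)=s+\operatorname{relu}(t-s)$. Square loss and cross-entropy both qualify.

**Assumption 2 (Noise).** The coordinates of the vectors $\zeta_n$ are i.i.d. and independent of the batches. Their law is symmetric, with a bounded density and finite variance.

**Assumption 3 (Learning rate).** The sequence $\alpha_n>0$ is non-increasing, $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$, and $\alpha_{n+1}/\alpha_n\to1$.

### 4.1 DSP with SGD and Momentum SGD

Fix a largest momentum $\beta_0\in[0,1)$ and a largest learning-rate drop $\kappa\ge1$. Set

$$
\gamma=1-\beta_0,\quad P=\Big\lceil\frac{84\kappa^2}{\gamma^3}\Big\rceil,\quad a=P+1,\quad A=\frac{20\kappa a}{\gamma^2},\quad B=\frac{4a^2}{\gamma}. \tag{5}
$$

None of these depends on $\tau$. Call a schedule *regular* if it is positive and non-increasing and $\alpha_{n+2P+2}\ge\alpha_n/\kappa$ for all $n$.

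**Lemma 1.** *Let $\tau\ge1$ and $\beta\le\beta_0$, and let the schedule be regular. Suppose a scalar sequence $\theta_n$ follows Eq. (2), never vanishes, and equals $\theta_0>0$ for $n\le0$. If $g_n/\chi_n\in[1/2,2]$ for all $n\ge0$, with $\chi_n$ from Table 1, then $\theta_n\ge-4\kappa a\,\alpha_n/\gamma$ for all $n\ge0$.*

**Theorem 1.** *Consider network (3) with the constants (5) and all seven weights trainable. There are $\delta,s_0>0$ and a nonempty open set $U\subset\mathbb R^7$, depending only on $\beta_0$ and $\kappa$, with the following property. Suppose that:*

- *the training set has equally many examples of each label, each image is within $\delta$ of its prototype, and the batches are uniformly random subsets of a fixed size;*
- *$\tau\ge1$, $\beta\le\beta_0$, $\nu\in[0,1]$ and $1\le N\le\infty$;*
- *the schedule is regular and $\tau^2\sum_{n<N}\alpha_n^2\le s_0$;*
- *the noise is absent, or satisfies Assumption 2 with support in $[-1/4,1/4]$.*

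*Let $Q=\{x:\|x-x^*\|_\infty\le\delta\}$. Then $\inf f\le0.01$, while*

$$
\operatorname{dist}(0,\partial f(x))\ge\tfrac34\quad\text{and}\quad f(x)\ge0.4\qquad\text{for all }x\in Q.
$$

*For almost every $x^0\in U$, with probability at least $0.99$, all $x^n$ and $y^n$ with $n\le N$ lie in $Q$. If $N=\infty$ and $\sum\alpha_n=\infty$, then with probability at least $0.99$ the iterates converge to a point of $Q$.*

Theorem 1 covers both learning-rate regimes of [15]: the constant rate $c/\sqrt N$ with $c\le\sqrt{s_0}/\tau$, and diminishing rates. If $\kappa>1$, every schedule satisfying Assumption 3 qualifies once it is started late enough.

**Corollary 1 (Exponential escape time).** *In Theorem 1, let $N<\infty$ and let the noise instead be Gaussian with variance $\sigma^2$ per coordinate. The iterates stay in $Q$ up to time $N$ with probability at least $0.99-14N e^{-1/(32\sigma^2)}$.*

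**Remark 1.** The failure is caused by recomputation. If the backward pass reuses the forward pooling decisions, only rows 1 and 4 of Table 1 occur. The $\theta$-gradient is then at least $3/4$ on $Q\setminus\{\theta=0\}$, so noiseless runs with $\sum\alpha_n=\infty$ leave $Q$ for almost every initialization, whatever the staleness.

### 4.2 DSP with Noisy SGD

Lemma 1 of [15] says that each DSP gradient is close to a true gradient. Table 1 shows that this is false at kinks. Under unbounded noise it remains true on average.

**Lemma 2.** *Let Assumptions 1–3 hold, let $\beta=0$, and let the noise have unbounded support. Fix $\bar x$, and clip $\mathcal G_n$ to a norm $\Gamma$ so large that clipping is inactive when $x^n$ and $y^n$ are near $\bar x$. For every unit vector $v$ and every $\varepsilon>0$, there are $T$, $n_0$ and a neighborhood $\mathcal N$ of $\bar x$ such that*

$$
\mathbb E\Big[\frac1T\sum_{j=n}^{n+T-1}\langle v,\mathcal G_j\rangle\ \Big|\ x^{n-\tau},\dots,x^n\Big]\ \ge\ \min_{g\in\partial f(\bar x)}\langle v,g\rangle-\varepsilon
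$$

*for all $n\ge n_0$ and all values of $x^{n-\tau},\dots,x^n$ with $x^n\in\mathcal N$.*

**Theorem 2.** *Let Assumptions 1–3 hold, let $\beta=0$, and let the noise have unbounded support. Take any number of blocks, any fixed staleness profile and any $x^0$. Almost surely on the event $\sup_n\|x^n\|<\infty$, the sequence $f(x^n)$ converges and every limit point of $x^n$ is Clarke critical.*

**Corollary 2 (Noise dichotomy).** *Fix a noise law satisfying Assumption 2, and let $\beta=0$. The conclusion of Theorem 2 holds for all networks satisfying Assumption 1, all staleness profiles, all initializations and all schedules satisfying Assumption 3 if and only if the law has unbounded support.*

## 5. Conclusion

On nonsmooth networks, the DSP gradient need not approach a true subgradient when the forward and backward weights merge. A small CNN turns this discrepancy into a stable non-critical limit for every positive staleness, and mini-batch sampling and momentum do not remove it. Among the noise laws of Assumption 2, unbounded support is exactly what restores the guarantee for bounded runs without momentum.

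The example is a worst case. Its constants are large and its initializations lie near the trap, so it does not show how often such traps arise in wide networks. It also remains to extend Theorem 2 to momentum and to give it a rate.

## Appendix A. The Scalar Trap

**Proof of Lemma 1.** Call a time $n$ positive or negative according to the sign of $\theta_n$. A *run* is a maximal interval of times of one sign. Write $\theta_{n+1}=\theta_n-\alpha_nd_n$, where

$$
d_n=\sum_{j=0}^nc_{n-j}g_j,\qquad c_0=1-\nu\beta\ge\gamma,\qquad c_j=\nu(1-\beta)\beta^j\quad(j\ge1).
$$

The $c_j$ sum to 1 and every $g_j\le2a$. Hence $m_n,d_n\le2a$ always. At a bounce $d_n\le2a-\gamma A/2$, and at a launch $d_n\le2a-\gamma B/2$.

*Three local facts.* Consider a negative run starting at $t$, and put $\alpha=\alpha_{t-1}$. Since $d_{t-1}>0$, we have $|\nu m_{t-1}|\le2a$. For $n\ge t$, therefore,

$$
d_n=r_n+\sum_{j=t}^nc_{n-j}g_j,\qquad r_n=\nu\beta^{n-t+1}m_{t-1},\qquad\sum_{n\ge t}|r_n|\le\frac{2a}\gamma-2a .
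$$

Suppose $t\le s\le t+P+1$, and $t,\dots,s-1$ are negative and are not bounces. Their gradients are at most 2, and $\theta_t\ge-2a\alpha$. Thus

$$
\theta_s\ge-\frac{2a\alpha}\gamma-2(P+1)\alpha\ge-\frac{4a\alpha}\gamma. \tag{6}
$$

**(F1)** *A bounce among the first $P+2$ times of a negative run is followed by two positive times.*

For the first bounce $s$ of the run, Eq. (6) and $\alpha_s\ge\alpha/\kappa$ give

$$
\theta_{s+1}\ge-\frac{4a\alpha}\gamma+\frac{10a\alpha}\gamma-2a\alpha\ge4a\alpha .
$$

Then $\theta_{s+2}\ge2a\alpha>0$. The run ends at $s$, so it has no other bounce.

**(F2)** *Let $[t,s]$ be a negative run of length at most $P+1$. If $s+1,\dots,s+P$ are positive and are not launches, then $s+P+1$ is negative.*

By (F1), the only gradient in $[t,s+P]$ that can be negative is $g_s\ge-2A$. The last $P$ gradients are at least $a/2$. By regularity and (5),

$$
\theta_t-\theta_{s+P+1}\ge\alpha\Big(\frac{P\gamma a}{2\kappa}-\frac{2a}\gamma-2A\Big)\ge0 .
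$$

**(F3)** *A launch at $n$ is followed by $P+1$ positive times.*

Indeed $\theta_{n+1}>\alpha_n(\gamma B/2-2a)=2aP\alpha_n$, and each later step lowers $\theta$ by at most $2a\alpha_n$.

We now show that every negative run has length at most $P+1$. Suppose not, and let $t^*$ be the start of the first longer one.

*Every launch $n<t^*$ lies in a positive run of length at least $\tau$.* We use induction on $n$. Note that $n-\tau$ is negative. If there is a launch in $(n-\tau,n)$, its run starts after $n-\tau$ and has length at least $\tau$, so it contains $n$.

Otherwise, list the negative times in $[n-\tau,n)$ as $n-\tau=k_0<\dots<k_q$, and put $k_{q+1}=n$. By (F2), $k_{i+1}-k_i\le P+1$. If $k_i+\tau$ is a launch, (F3) makes all of $[k_i+\tau,k_{i+1}+\tau]$ positive. For $i<q$ this makes $k_{i+1}+\tau$ a launch as well. Starting from $k_0+\tau=n$, we find that all of $[n,n+\tau]$ is positive.

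*The contradiction.* Let $j\ge0$ be minimal such that $t^*-(j+1)\tau$ is positive. Then $s=t^*-j\tau$ is a bounce, and $j\ge1$ by (F1). The times $s,s+\tau,\dots,t^*$ are negative, so the positive runs between them are shorter than $\tau$. Hence $[s,t^*+P+1]$ contains no launch.

By (F1) and (F2), $s$ is followed by a positive run $J=[s+1,s+\ell]$ with $2\le\ell\le P$. Since there are no launches, $s+\ell+1+i\tau$ is negative for $0\le i\le j$.

We claim that $J+i\tau$ contains two consecutive positive times for $0\le i\le j$. Given such a pair in $J+i\tau$ with $i<j$, shift it by $\tau$. If both shifted times are positive, we are done. Otherwise one of them is a bounce, and (F1) gives two positive times immediately after it. Both precede the negative time $s+\ell+1+(i+1)\tau$, so they lie in $J+(i+1)\tau$.

For $i=j$ this is impossible, because $J+j\tau\subset[t^*+1,t^*+P]$ is negative.

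Thus all negative runs have length at most $P+1$. By (F1), Eq. (6) applies to every negative time $s$. Regularity gives $\alpha_{t-1}\le\kappa\alpha_s$, which completes the proof. ∎

## Appendix B. DSP with SGD and Momentum SGD

**Proof of Theorem 1.** Constants $c,C>0$ and $O(\cdot)$ depend only on $\beta_0$ and $\kappa$. We take $s_0\le1$ and set $\alpha_n=\alpha_0$ for $n<0$.

*Step 1: choice of $\delta$.* Near $x^*$, the output at $\theta=0$ is

$$
\mu(\omega)=(v_1+v_2)(wb_1+b_2)+b_3 .
$$

We have $\mu(\omega^*)=0$ and $\|\nabla\mu\|\ge1$. The flow-box theorem for the field $\nabla\mu$ gives a smooth map $\psi$ into $\mathbb R^5$ such that $\psi(\omega^*)=0$, $D\psi\,\nabla\mu=0$, and $(\mu,\psi)$ is a coordinate system near $\omega^*$.

Choose $\delta\le1$ so that the following hold for weights within $3\delta$ of $x^*$ in the maximum norm and images within $\delta$ of the prototypes:

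- The coordinates $(\mu,\psi)$ are valid, all ReLUs are active, and $w>0$.
- Both halves of each image are strictly decreasing.
- Expression (4) is within $1/4$ of its value $\chi$ in Table 1.
- The loss of each example is at least $0.4$.

We also require $f(-1,\omega^*)\le0.01$. All of these hold for small $\delta$ by continuity.

Rows 1 and 4 of Table 1 give $\partial f/\partial\theta\ge3/4$ off $\{\theta=0\}$. So every Clarke subgradient on $Q$ has $\theta$-component at least $3/4$.

Let $\bar n$ be the smaller of $N$ and the first time $n$ with $x^n\notin Q$. For $n<\bar n$, both $x^n$ and $y^n$ lie in $Q$, and $\|g_n\|,\|m_n\|\le C$.

*Step 2: $\theta_n\ne0$ for $n\le\bar n$.* With noise this holds almost surely, since $\theta_{n+1}$ has a density given the past.

Without noise, fix the batches and pooling choices before time $n$, and treat all ReLUs as the identity. Then $\theta_n$ is a polynomial in $x^0$. It is not the zero polynomial, because on the subspace $w=b_2=v_1=v_2=0$ only $b_3$ moves. We discard the zero sets of these countably many polynomials.

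*Step 3: the weight $\theta$.* For $n<\bar n$, the $\theta$-component of $g_n$ is within $1/2$ of $\chi_n$. Continue the scalar sequence beyond $\bar n$ with any gradients allowed by Lemma 1 that avoid zero. The lemma gives $\theta_n\ge-C\alpha_n$.

Choose $k\ge1$ with $2B\beta_0^k\le\gamma a/4$, and put $L=\tau+k$. If all times in $[n-L,n]$ are positive, then $d_n\ge\gamma a/4$, with $d_n$ as in Appendix A. Otherwise $|\theta_n|\le C\tau\alpha_{n-L}$, since $|d_j|\le2B$ for all $j$. In both cases

$$
\theta_{n+1}^2\le\theta_n^2-c\,\alpha_n|\theta_n|+C\tau\alpha_{n-L}^2 . \tag{7}
$$

Since $\sum_{n<N}\alpha_{n-L}^2\le(L+1)\sum_{n<N}\alpha_n^2$, summing gives

$$
\theta_n^2+c\sum_{j<n}\alpha_j|\theta_j|\le\theta_0^2+Cs_0\qquad(n\le\bar n). \tag{8}
$$

*Step 4: the other weights.* Let $\omega_n'$ be the $\omega$-part of $y^n$, and let $\bar l_n$ be the mean label of batch $n$. For $n<\bar n$, Eqs. (1) and (3) give

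$$
g_n^\omega=(\mu(\omega_n')-\bar l_n)\nabla\mu(\omega_n')+\zeta_n^\omega+O(|\theta_{n-\tau}|).
$$

We remove momentum with a shifted iterate, as in [17]. Put $\lambda=\nu\beta/(1-\beta)$ and $\tilde\omega_n=\omega_n-\lambda\alpha_nm^\omega_{n-1}$. Eq. (2) becomes

$$
\tilde\omega_{n+1}=\tilde\omega_n-\alpha_ng_n^\omega+\lambda(\alpha_n-\alpha_{n+1})m_n^\omega .
$$

Also $\|\tilde\omega_n-\omega_n'\|\le C\tau\alpha_{n-\tau}$. Therefore

$$
\tilde\omega_{n+1}=\tilde\omega_n-\alpha_n\big(\mu(\tilde\omega_n)\nabla\mu(\tilde\omega_n)+\eta_n\big)+E_n .
$$

Here $\eta_n=\zeta_n^\omega-\bar l_n\nabla\mu(\tilde\omega_n)$ is a bounded martingale difference, because the labels are balanced. The error satisfies

$$
\|E_n\|\le C\big(\alpha_n|\theta_{n-\tau}|+\tau\alpha_{n-\tau}^2+\alpha_n-\alpha_{n+1}\big).
$$

By (8) and $\tau\alpha_0\le\sqrt{s_0}$, we have $\sum_{n<\bar n}\|E_n\|\le C(\theta_0^2+\sqrt{s_0})$.

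For small $s_0$, all $\tilde\omega_n$ with $n\le\bar n$ are within $3\delta$ of $\omega^*$. Taylor expansion gives the following, with the right-hand sides evaluated at $\tilde\omega_n$:

$$
\begin{aligned}
\psi(\tilde\omega_{n+1})&=\psi-\alpha_nD\psi\,\eta_n+O(\alpha_n^2+\|E_n\|),\\
\mu(\tilde\omega_{n+1})^2&\le\mu^2-2\alpha_n\mu^2-2\alpha_n\mu\langle\nabla\mu,\eta_n\rangle+C(\alpha_n^2+\|E_n\|).
\end{aligned}\tag{9}
$$

The terms containing $\eta_n$, summed and stopped at $\bar n$, form martingales of total variance $O(s_0)$. By Doob's inequality, with probability at least $0.99$ both stay within $C\sqrt{s_0}$ of zero. On this event,

$$
\theta_n^2+\mu(\tilde\omega_n)^2+\|\psi(\tilde\omega_n)\|\le C\big(\|x^0-x^*\|+\sqrt{s_0}\big)\qquad(n\le\bar n).
$$

Take $U=\{x:\theta>0,\ \|x-x^*\|<\delta'\}$, with $\delta'$ and $s_0$ small. Since $(\mu,\psi)$ are coordinates and $\|\omega_n-\tilde\omega_n\|\le C\sqrt{s_0}$, this bound forces $x^n\in Q$ for every finite $n\le\bar n$. So there is no exit up to time $N$. Because $Q$ is a cube, it also contains each $y^n$.

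*Step 5: convergence.* Let $N=\infty$. The stopped martingales converge almost surely. On the event above, (7) and (9) show that $\theta_n^2$, $\mu(\tilde\omega_n)^2$ and $\psi(\tilde\omega_n)$ converge, and that

$$
\sum_n\alpha_n\big(|\theta_n|+\mu(\tilde\omega_n)^2\big)<\infty .
$$

If $\sum\alpha_n=\infty$, the first two limits are zero. Hence $x^n$ converges. ∎

**Proof of Corollary 1.** Couple each noise coordinate with a Gaussian conditioned on $[-1/4,1/4]$, to which Theorem 1 applies. Each of the $7N$ pairs differs with probability at most $2e^{-1/(32\sigma^2)}$. ∎

## Appendix C. DSP with Noisy SGD

We view the kinks at the scale of one step, where they are described by a compact family of polynomials. Far from any given configuration, the walk sees one of lower degree, which allows an induction. This is in the spirit of the induced chains used for random walks in an orthant [5].

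Throughout §C.1–C.3, fix $\bar x$, $\Gamma$ and $v$ as in Lemma 2, and put $c=\min_{g\in\partial f(\bar x)}\langle v,g\rangle$. Note that $|c|\le\Gamma$.

### C.1 Local Environments

Let $\pi_k(z,\xi)$ record which ReLUs of block $k$ are active in an ordinary forward pass with weights $z$. Its level sets are semialgebraic. So there are finitely many nonzero polynomials $p_j$ whose signs at $z$ determine every $\pi_k(z,\xi)$.

Freezing a pattern $\pi=(\pi_k)_k$ makes each block a $C^1$ map $f_k^{\pi_k}$. Let $\Phi^\pi(x,y;\xi)$ be the result of Eq. (1) with the Jacobians $Df_k^{\pi_k}(H_k(y;\xi);x_k)$. It is continuous in $(x,y)$. The DSP gradient is $\Phi^\pi(x,y;\xi)$ for the *mixed* pattern

$$
\pi_k=\pi_k(z^k,\xi),\qquad z^k=(y_0,\dots,y_{k-1},x_k,\dots,x_{K-1}). \tag{10}
$$

For a nonzero polynomial $q$, let $[q]$ be $q$ divided by the Euclidean norm of its coefficients. Put

$$
e(x,\alpha)=\big([p_j(x+\alpha\,\cdot)]\big)_j .
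$$

An *environment* is a limit $e=(q_j)_j$ of $e(x^{(i)},\alpha^{(i)})$ with $x^{(i)}\to\bar x$ and $\alpha^{(i)}\to0^+$. The set $\Omega$ of environments is compact. It is invariant under the translations $e+u=([q_j(u+\cdot)])_j$, since $e(x,\alpha)+u=e(x+\alpha u,\alpha)$.

Call $u$ *generic* for $e$ if all $q_j(u)\ne0$. Almost every $u$ is generic. For such $u$, the sign of $p_j(x^{(i)}+\alpha^{(i)}u)$ eventually equals that of $q_j(u)$. These signs therefore define patterns $\pi_k^e(u,\xi)$. Finally, set

$$
\bar\Phi^\pi(\xi)=\Phi^\pi(\bar x,\bar x;\xi),\qquad V_e=\{w\in\mathbb R^d:\partial_wq_j\equiv0\text{ for all }j\},\qquad\deg e=\sum_j\deg q_j .
$$

**Lemma 3.** *Let $e\in\Omega$.*

*(i) If $u$ is generic, then $\mathbb E_\xi\bar\Phi^{\pi^e(u,\xi)}(\xi)\in\partial f(\bar x)$.*

*(ii) Let $w\in V_e$, and let $\pi_k=\pi_k^e(u^k,\xi)$ for generic $u^0,\dots,u^{K-1}$. Then $\langle w,\bar\Phi^\pi(\xi)\rangle$ does not depend on $u^0,\dots,u^{K-1}$.*

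*Proof.* For large $i$, the patterns are constant near $x^{(i)}+\alpha^{(i)}u$. The vector in (i) is thus the limit of $\nabla f(x^{(i)}+\alpha^{(i)}u)$.

For (ii), fix $\xi$ and consider

$$
H_k^{(i)}(u)=\frac{H_k(x^{(i)}+\alpha^{(i)}u)-H_k(x^{(i)})}{\alpha^{(i)}} .
$$

On any fixed ball these maps are eventually Lipschitz, with a constant independent of the ball. At generic $u$ their Jacobians converge to a matrix $D_k(u)$, where $D_0=0$ and

$$
D_{k+1}(u)w=Df_k^{\pi_k^e(u,\xi)}(H_k(\bar x);\bar x_k)\,\big(D_k(u)w,\ w_k\big). \tag{11}
$$

The patterns are constant on the line $u+\mathbb Rw$. Dominated convergence gives $H_k^{(i)}(u+tw)-H_k^{(i)}(u)\to tD_k(u)w$. Comparing two generic points $u$ and $u'$, we obtain

$$
|t|\,\|D_k(u)w-D_k(u')w\|\le C\|u-u'\|\qquad\text{for all }t .
$$

So $\dot h_k=D_k(u)w$ does not depend on $u$. By (11), the Jacobian of block $k$ maps $(\dot h_k,w_k)$ to $\dot h_{k+1}$, whichever $u^k$ supplies its pattern. Hence $\langle w,\bar\Phi^\pi(\xi)\rangle=\langle\nabla\mathcal L,\dot h_K\rangle$. ∎

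The next lemma rests on a special case of the closedness of unipotent orbits [14]. We give a direct proof.

**Lemma 4.** *If $\operatorname{dist}(u_i,V_e)\to\infty$ and $e+u_i\to e'$, then $\deg e'<\deg e$.*

*Proof.* We first show the following by induction on $D=\deg q$. If the $u_i$ lie in a subspace $E$ and the polynomials $q(u_i+\cdot)$ have bounded coefficients, then the $u_i$ stay within bounded distance of $\{w\in E:\partial_wq\equiv0\}$.

This is trivial for constants. Otherwise let $q^{[r]}$ denote the homogeneous part of degree $r$. The part of $q(u+\cdot)$ of degree $D-1$ is $q^{[D-1]}+\partial_uq^{[D]}$. So $u_i$ is within bounded distance of its projection $u_i'$ onto

$$
E'=\{w\in E:\partial_wq^{[D]}\equiv0\}.
$$

The polynomials $q(u_i'+\cdot)$ are still bounded, and $q^{[D]}(u_i'+\cdot)=q^{[D]}$. The induction hypothesis for $q-q^{[D]}$ and $E'$ proves the claim.

Apply the claim to the $q_j$ in turn, projecting each time. If all $q_j(u_i+\cdot)$ were bounded, then $\operatorname{dist}(u_i,V_e)$ would be bounded. So along a subsequence some $q_j(u_i+\cdot)$ has norm tending to infinity. Translation preserves its top-degree part, which therefore vanishes in the normalized limit. No other degree increases. ∎

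### C.2 The Limit Chain

A state is $S=(u_{-\tau},\dots,u_0)\in(\mathbb R^d)^{\tau+1}$. Let $z^k(S)$ be the vector (10) formed from this history. It is a surjective linear function of $S$, so it is generic for almost every $S$. Define

$$
G^e(S,\xi)=\bar\Phi^\pi(\xi),\qquad\pi_k=\pi_k^e(z^k(S),\xi),
$$

and set $G^e=0$ on the remaining null set. As an almost-everywhere limit of DSP gradients near $\bar x$, it has norm at most $\Gamma$.

With $S_n=(u_{n-\tau},\dots,u_n)$, the *$e$-chain* and its rewards are

$$
u_{n+1}=u_n-G^e(S_n,\xi_n)-\zeta_n,\qquad R_n=\langle v,G^e(S_n,\xi_n)\rangle-c\in[-2\Gamma,2\Gamma].
$$

Let $\mathcal M$ be the set of laws on states whose density and mean norm are both at most $C_1$. We choose $C_1$ to cover every process

$$
u_{n+1}=u_n-r_n(G_n+\zeta_n)
$$

with deterministic $r_n\in[1/2,1]$, $\|G_n\|\le\Gamma$, and $\zeta_n$ independent of $G_n$ and the past. Specifically, Assumption 2 lets us choose $C_1$ so that, given the past at time $n$, the law of $(u_{n+1}-u_n,\dots,u_{n+\tau+1}-u_n)$ always lies in $\mathcal M$.

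For $T\ge\tau+2$, define

$$
W_T(e)=-2\Gamma(\tau+1)+\inf_{\Pi\in\mathcal M}\mathbb E_{e,\ S_0\sim\Pi}\sum_{n=0}^{T-\tau-2}R_n .
$$

Let $\mathcal F_n$ denote the past at time $n$. Recentering at $u_n$ and discarding $\tau+1$ rewards gives, also at stopping times,

$$
\mathbb E\Big[\sum_{j=n}^{n+T-1}R_j\ \Big|\ \mathcal F_n\Big]\ge W_T(e+u_n). \tag{12}
$$

**Lemma 5.** *The function $W_T$ is continuous on $\Omega$. Moreover, start clipped DSP at times $n_i\to\infty$ from any histories with $x^{n_i}\to\bar x$ and $e(x^{n_i},\alpha_{n_i})\to e$. Then*

$$
\liminf_i\ \mathbb E\sum_{j=n_i}^{n_i+T-1}\big(\langle v,\mathcal G_j\rangle-c\big)\ge W_T(e).
$$

*Proof.* Both statements compare the $e$-chain with chains

$$
u_{n+1}=u_n-r_n^i\big(G^i(S_n,\xi_n)+\zeta_n\big),
$$

where $r_n^i\to1$, $\|G^i\|\le\Gamma$, and $G^i\to G^e$ almost everywhere. For continuity, take $G^i=G^{e_i}$ with $e_i\to e$. For DSP, take $u_n=(x^{n_i+n}-x^{n_i})/\alpha_{n_i}$ and discard the first $\tau+1$ steps. For large $i$, the state then has a law in $\mathcal M$.

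Translations and dilations act continuously on $L^1$. So for almost every state, the total variation distance between the one-step laws of the two chains tends to zero. Give both chains the same initial state and batches, and couple them maximally while they agree. The probability that they separate within $T$ steps is at most the expected sum of these distances along the $e$-chain.

The path $(u_{-\tau},\dots,u_T)$ of the $e$-chain has density and mean norm bounded uniformly over $\Pi\in\mathcal M$. Hence uniformly bounded functions of the path that tend to zero almost everywhere have expectations tending to zero uniformly in $\Pi$. This applies to the distances above and to $\|G^i-G^e\|$. The expected rewards therefore converge uniformly in $\Pi$, which proves both statements. ∎

### C.3 Induction on the Degree

**Lemma 6.** *For every $e\in\Omega$ and $\varepsilon>0$ there is $T$ with $W_T(e)>-\varepsilon T$.*

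*Proof.* Assume the statement for all environments of degree below $\deg e$. They form a compact set, possibly empty. By Lemma 5, this set has an open neighborhood $\mathcal O$ in $\Omega$ and a bound $T_0\ge1$ with the following property. Each $e'\in\mathcal O$ has a least $T(e')\le T_0$ with $W_{T(e')}(e')>-\varepsilon T(e')$.

By Lemma 4 and compactness, there is $\rho>0$ such that $e+u\in\mathcal O$ whenever $\operatorname{dist}(u,V_e)>\rho$.

Run the $e$-chain from any $\Pi\in\mathcal M$. Constants below may depend on $e$ and $\varepsilon$, but not on $\Pi$ or $T$. Divide time into stages with starting times $0=t_0<t_1<\cdots$ as follows.

- If $\operatorname{dist}(u_{t_i},V_e)>\rho$, stage $i$ is *far* and has length $T(e+u_{t_i})$.
- Otherwise stage $i$ is *near* and has length 1.

By (12), the conditional expected reward of a far stage is at least $-\varepsilon$ times its length.

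Write $v=v_\parallel+v_\perp$ with $v_\parallel\in V_e$ and $v_\perp\perp V_e$. By Lemma 3(ii), $\mathbb E_\xi\langle v_\parallel,G^e(S,\xi)\rangle$ equals a constant $c_\parallel$ for almost every $S$. Put

$$
\varphi_n=-\langle v_\perp,u_n\rangle,\qquad\lambda=c-c_\parallel-\varepsilon .
$$

Then

$$
\mathbb E[\varphi_{n+1}-\varphi_n\mid\mathcal F_n]=\mathbb E[R_n\mid\mathcal F_n]+\lambda+\varepsilon. \tag{13}
$$

So a far stage increases $\varphi$, in conditional mean, by at least $\lambda$ times its length. A near stage starts with $|\varphi|\le\rho$ and has conditional mean increase at least $-\Gamma$.

Let $M_i$ be the martingale part of $\varphi_{t_i}$, with $M_0=0$. Its increments have conditional variance at most $C$. Let $\hat T$ be the first $t_i\ge T$. Then $T\le\hat T\le T+T_0$, and at most $T$ stages precede $\hat T$.

*Case $\lambda\le0$.* Sum the increments from the last near stage before $\hat T$, or from time 0 if there is none. On every path,

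$$
\varphi_{\hat T}\ge-\rho-|\varphi_0|-\Gamma+\lambda\hat T-2\max_{i\le T}|M_i| .
$$

Doob's inequality, optional stopping and (13) give

$$
\mathbb E\sum_{n<\hat T}R_n\ge-\varepsilon\,\mathbb E\hat T-C\sqrt T .
$$

*Case $\lambda>0$.* Here $v_\perp\ne0$, since otherwise Lemma 3(i) would give $c_\parallel\ge c$. By Kolmogorov's inequality on dyadic intervals,

$$
\mathbb P\big(\exists j\ge1:\ M_{i+j}-M_i\le-b-\lambda j\ \big|\ \mathcal F_{t_i}\big)\le\sum_{k\ge0}\frac{C2^{k+1}}{(b+\lambda2^k)^2}.
$$

Choose $b>0$ so that the right side is at most $1/2$.

The noise coordinates are independent, symmetric and unbounded, so

$$
p=\mathbb P\big(\langle v_\perp,\zeta_n\rangle>2\rho+\Gamma+b\big)>0 .
$$

This is the only use of unbounded support. A near stage ends with $\varphi>\rho+b$ with conditional probability at least $p$. With further conditional probability at least $1/2$, the martingale deviation above never occurs afterwards. On that event, induction over the stages shows that each later stage starts with $\varphi>\rho$ and is far.

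Thus each near stage is the last one with conditional probability at least $p/2$. The expected number of near stages is at most $2/p$, and

$$
\mathbb E\sum_{n<\hat T}R_n\ge-\varepsilon\,\mathbb E\hat T-4\Gamma/p .
$$

In both cases $W_T(e)\ge-\varepsilon T-O(\sqrt T)$, so $W_T(e)>-2\varepsilon T$ for large $T$. Since $\varepsilon$ was arbitrary, the induction is complete. ∎

**Proof of Lemma 2.** By Lemmas 5 and 6 and compactness, the stage construction works with $\mathcal O=\Omega$ and tolerance $\varepsilon/4$, treating every stage as far. This gives $W_T\ge-\varepsilon T/4-C$ uniformly on $\Omega$. Fix $T$ with $W_T\ge-\varepsilon T/2$ on $\Omega$.

If no $n_0$ and $\mathcal N$ worked for this $T$, there would be violating histories with $n_i\to\infty$ and $x^{n_i}\to\bar x$. Along a subsequence, $e(x^{n_i},\alpha_{n_i})$ converges to an element of $\Omega$. This contradicts Lemma 5. ∎

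### C.4 Convergence

We use the following result of Davis et al. [4, Theorem 3.2 and §5].

*Let $f$ be locally Lipschitz, definable in an o-minimal structure, and bounded below. Let $z_{i+1}=z_i-\Lambda_i(\bar g_i+\eta_i)$, with $z_i$ and $\bar g_i$ bounded. Suppose $\Lambda_i>0$, $\sum\Lambda_i=\infty$, $\sum\Lambda_i^2<\infty$, and $\sum\Lambda_i\eta_i$ converges. Suppose also that $\operatorname{dist}(\bar g_i,\partial f(\bar x))\to0$ along every subsequence on which $z_i$ converges to some $\bar x$. Then $f(z_i)$ converges and all limit points of $z_i$ are critical.*

**Proof of Theorem 2.** Our $f$ satisfies these hypotheses by Assumption 1. It suffices to treat the event $\sup_n\|x^n\|_\infty\le D$ for each integer $D$. Clip the gradients at a norm $\Gamma$ exceeding all $\|\Phi^\pi(x,y;\xi)\|$ with $\|x\|_\infty,\|y\|_\infty\le D+1$. This does not change the runs in that event.

Choose non-decreasing positive integers $\ell_n\to\infty$ with $\sum\ell_n\alpha_n^2<\infty$. Put $N_0=0$ and $N_{i+1}=N_i+\ell_{N_i}$, and define

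$$
z_i=x^{N_i},\qquad\Lambda_i=\sum_{n=N_i}^{N_{i+1}-1}\alpha_n,\qquad
\bar g_i=\frac1{\Lambda_i}\mathbb E\Big[\sum_{n=N_i}^{N_{i+1}-1}\alpha_n\mathcal G_n\ \Big|\ \mathcal F_{N_i}\Big].
$$

Then $\sum\Lambda_i=\infty$, and Cauchy–Schwarz gives $\sum\Lambda_i^2<\infty$. We have $z_{i+1}=z_i-\Lambda_i(\bar g_i+\eta_i)$, where $\eta_i$ is a martingale difference with bounded second moment. So $\sum\Lambda_i\eta_i$ converges almost surely.

The vector $\bar g_i$ is a deterministic function of $i$ and $(x^{N_i-\tau},\dots,x^{N_i})$, so we can check the remaining hypothesis path by path. Let $z_i\to\bar x$ along a subsequence, with $\|\bar x\|_\infty\le D$. Fix a unit vector $v$ and $\varepsilon>0$, and take $T$ and $\mathcal N$ from Lemma 2. Split $[N_i,N_{i+1})$ into intervals of length $T$ and a final remainder. Along the subsequence:

- The conditional probability of leaving $\mathcal N$ before $N_{i+1}$ tends to zero, because the expected path length is $O(\Lambda_i)$.
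- The ratios of learning rates within each interval tend to 1 uniformly.
- The remainder carries at most a fraction $T/\ell_{N_i}\to0$ of $\Lambda_i$, because $\alpha_n$ is non-increasing.

Applying Lemma 2 to each interval gives

$$
\liminf\ \langle v,\bar g_i\rangle\ge\min_{g\in\partial f(\bar x)}\langle v,g\rangle-\varepsilon .
$$

This holds for all $v$ and $\varepsilon$. Since $\bar g_i$ is bounded and $\partial f(\bar x)$ is compact and convex, $\operatorname{dist}(\bar g_i,\partial f(\bar x))\to0$.

The cited result now applies to $z_i$. Finally, $\sum\alpha_n\zeta_n$ converges almost surely and $\Lambda_i\to0$, so $\max_{N_i\le n\le N_{i+1}}\|x^n-z_i\|\to0$. The conclusion passes to the whole sequence $x^n$. ∎

**Proof of Corollary 2.** Sufficiency is Theorem 2. For necessity, suppose the noise is supported in $[-Z,Z]$. Take network (3) with $\beta_0=0$, $\kappa=2$ and any $\tau\ge1$, and multiply its loss by $4Z$. The resulting iteration is that of Theorem 1 with rates $4Z\alpha_n$ and noise $\zeta_n/(4Z)$.

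A sufficiently late tail of any schedule satisfying Assumption 3 still satisfies that assumption. It is also regular and has $\tau^2\sum(4Z\alpha_n)^2\le s_0$. By Theorem 1, for almost every $x^0\in U$ the iterates converge to a non-critical point with probability at least $0.99$. ∎
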